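# Walls, Overflow, and Deadlock in the Continuum Limit of a Wireless Line Network

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask what the sensor network of Zhang, Chong, Hannig, and Estep does when its messages cannot get out. We treat the line network with symmetric routing, in which each of $N$ nodes transmits with probability equal to the filled fraction of its buffer of size $M$. The ends may be sinks, walls, or semi-permeable walls, and buffers may overflow. If $M/N^2\to\infty$ and the initial loads converge in $L^2$, then the loads converge in $L^2$ to the solution of a degenerate obstacle problem. At a wall the convergence is in general not uniform: where the limit is $z$, the adjacent node carries $z+z^2-z^3$ in time average. We then find all rest states of the mean-field equation of the closed network. Those that are not deadlocked are given by an elliptic function, or a degeneration of one, at the multiples of a torsion point of order $N+5$. For even $N$, such a state exists whenever there is any free buffer space. For odd $N$, it exists exactly when the total free space exceeds an explicit threshold, which tends to $\pi^2/3-2$ buffers.

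**Index Terms**—Continuum modeling, Markov chain, obstacle problem, boundary layer, deadlock, elliptic function.

## I. Introduction

Partial differential equations (PDEs) can replace simulation in the study of very large networks. Zhang, Chong, Hannig, and Estep [1], following [2], develop this idea for a wireless sensor network with collisions. For a line network with symmetric routing, their equation for the normalized queue length is
$$
\dot z=\tfrac12\,\partial_s^2\Phi(z)+g,\qquad \Phi(z)=z+z^2-z^3 .
$$
Their analysis assumes a smooth solution and perfect sinks at both ends. Dropped messages do not appear in it, and walls are left for future work.

This paper asks what happens when messages cannot get out, because the ends are blocked or because the arrival rate is too high. The protocol makes this question delicate. A node with a full buffer always transmits, so it never receives and it jams both neighbors. A stretch in which every other node is full is therefore frozen, however empty the remaining nodes are. A continuum model can hold through overload only if such stretches do not trap free space.

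Section II gives the model and a small example. The example shows that the rule used in [1] to derive boundary conditions fails at a wall, and that the parity of $N$ matters.

Section III proves the continuum limit for any continuous arrival rate and any permeability of the ends, provided that $M/N^2\to\infty$ and the initial loads converge in $L^2$ (Theorem 1). This includes the choice $M=N^3$ simulated in [1]. No smoothness of the limit is assumed; in exchange, the convergence is in $L^2$ and without a rate. The proof rests on the observation that the drift is a doubly stochastic averaging with state-dependent weights.

Section IV describes what the PDE misses near a wall. We solve for the rest states of the mean-field equation of the closed network (Theorem 2). From them we obtain the exact amount of free space below which every rest state is a deadlock (Theorem 3), and the shape of the boundary layer at rest. We prove that these states attract solutions only for initial loads below $1/3$.

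The method of [1] is developed further in [3], [4], but to our knowledge neither walls nor overflow have been treated rigorously for this network. The closest work concerns the facilitated exclusion process, whose current is the same polynomial as ours, evaluated on $\{0,1\}$. Identity (3) below is the gradient identity of that process [5]. Its hydrodynamic limit is known on the circle [5], [6], with closed boundaries [8], and with reservoirs for supercritical initial profiles [7]. As in [9], the strength of the reservoirs in [7] selects a Dirichlet, Robin, or Neumann condition. That condition acts on the density of active particles, which plays the role of our $1-\Phi$. These works have one particle per site and a different limiting equation, and they use explicit invariant measures or mappings to other particle systems. We use neither. Our uniqueness proof follows Otto [10]. The recurrence in Section IV is the one behind Somos-4 and elliptic divisibility sequences, whose solution by elliptic functions is classical [11], [12]. What is new there is its occurrence in the network, the determination of the admissible solutions, and the threshold.

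## II. A Network Between Two Walls

### A. Network Model

There are $N\ge2$ nodes. Node $n$ holds $X_N(k,n)\in\{0,\dots,M\}$ messages in slot $k$. Its *load* is $x_n=X_N(k,n)/M$ and its *vacancy* is $u_n=1-x_n$. We set $x_0=x_{N+1}=0$.

In each slot, node $n$ transmits with probability $x_n$, independently of the others, and aims left or right with probability $1/2$ each. A transmission to a node succeeds if neither that node nor its other neighbor transmits. A failed message stays in its queue. Then a Poisson number of new messages arrives at node $n$, with mean $g_n/N^2$, where $g_n=g(n/N)$ and $g\ge0$ is continuous on $[0,1]$. This is the model of [1, Sec. IV-B] with $b=1/2$ and $c=0$. We complete it with two rules.

- Arrivals that do not fit in the buffer are dropped.
- A transmission out of the left end succeeds with probability $\theta_0$, and one out of the right end with probability $\theta_1$. Thus $\theta_i=1$ is a sink and $\theta_i=0$ is a wall.

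The mean change of $X_N(k,n)$ due to transmissions is
$$
f_n(x)=\tfrac12(J_{n-1}-J_n),\tag{1}
$$
where $J_0=-\theta_0x_1$, $J_N=\theta_1x_N$, and
$$
J_n=x_nu_{n+1}u_{n+2}-x_{n+1}u_nu_{n-1},\qquad 1\le n<N .
$$
Define
$$
p_n=u_nu_{n+1},\qquad Y_n=u_n(1-x_{n-1}x_{n+1})=p_{n-1}+p_n-u_{n-1}u_nu_{n+1}.\tag{2}
$$
Here $Y_n$ is the probability that node $n$ listens and hears no collision. From (2),
$$
J_n=Y_{n+1}-Y_n\quad(1\le n<N),\qquad Y_1=u_1,\qquad Y_N=u_N,\tag{3}
$$
and
$$
\max\{p_{n-1},p_n\}\le Y_n\le p_{n-1}+p_n.\tag{4}
$$
Where the vacancy is a constant $w$, we have $Y_n=\Psi(w):=w^2(2-w)=1-\Phi(1-w)$.

### B. An Example

In [1], the boundary condition is found by evaluating $f_1$ on a smooth profile and setting the leading term to zero. At a wall this term is $\frac12z^2(1-z)$, so the rule would force $z\in\{0,1\}$ there. The trouble is that the loads next to a wall do not vary smoothly.

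To see this, take two walls and $N=3$. By (3), $f=0$ means that $Y_1,Y_2,Y_3$ have a common value $Y$. If $Y>0$, then
$$
u_1=u_3=Y,\qquad u_2=\frac1{2-Y}.
$$
The middle node is more than half empty, however full the other two are. So if the total vacancy is at most $1/2$, a rest state must have $Y=0$, and then no transmission succeeds. For $N=2$, in contrast, $u_1=u_2=Y$ is a rest state for every $Y$.

Two questions arise: whether such alternating patterns invade the interior of a large network, and what replaces the number $1/2$ for general $N$. They are answered in Sections III and IV, respectively.

## III. Continuum Limit with Walls and Overflow

### A. General Setting

We identify a vector with the step function that takes its $n$th value on $((n-1)/N,n/N]$. A slot lasts $1/(MN^2)$ units of time, and $x^N(t)=1-u^N(t)$ is the load at time $t\in[0,T]$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ product and norm in space, and $\Delta$ for the second difference with step $1/N$. Constants $C$ do not depend on $N$. Assume, as $N\to\infty$:

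- (A1) $M/N^2\to\infty$;
- (A2) $N\theta_i\to\kappa_i\in[0,\infty]$ for $i=0,1$;
- (A3) $\|x^N(0)-z_0\|\to0$ in probability, for some deterministic $z_0:[0,1]\to[0,1]$.

Let $a_n/N^2$ be the conditional mean number of arrivals accepted by node $n$ in a slot. If $X_N(k,n)\le M-2$, the first arrival is accepted. Otherwise $u_n\le1/M$. Hence
$$
0\le a_n\le g_n,\qquad (g_n-a_n)u_n\le C(N^{-2}+M^{-1}).\tag{5}
$$
There are $O(MN^2)$ slots, and in each the increment of $x_n$ has second moment at most $C/M^2$. Doob's inequality therefore gives
$$
x^N(t)=x^N(0)+\int_0^t(N^2f+a)\,d\tau+e^N(t),\qquad E\sup_{t\le T}\|e^N(t)\|^2\le \frac{CN^2}M.\tag{6}
$$
Similarly, expanding the square in each slot, for any symmetric operator $B$ of norm at most one,
$$
E\langle u^N,Bu^N\rangle\Big|_0^t=-2E\int_0^t\langle Bu^N,N^2f+a\rangle\,d\tau+O(N^2/M).\tag{7}
$$

The limit will solve the obstacle problem
$$
\begin{gathered}
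\dot z=\tfrac12\partial_s^2\Phi(z)+g-\ell,\qquad 0\le z\le1,\quad 0\le\ell\le g,\quad \ell\,(1-z)=0,\\
\partial_s\Phi(z)=\kappa_0\Phi(z)\ \text{ at }s=0,\qquad -\partial_s\Phi(z)=\kappa_1\Phi(z)\ \text{ at }s=1 .
\end{gathered}\tag{8}
$$
Here $\ell$ is the rate at which messages are dropped. When $\kappa_i=\infty$, the boundary condition means that the function vanishes at $s=i$.

A *weak solution* is a measurable pair $(z,\ell)$ that satisfies the three pointwise constraints in (8) almost everywhere and
$$
\langle z(t)-z_0,\zeta\rangle=\int_0^t\Big[\tfrac12\langle\Phi(z),\zeta''\rangle+\langle g-\ell,\zeta\rangle\Big]d\tau\tag{9}
$$
for every $t$ and every $\zeta\in C^2[0,1]$ obeying the same boundary conditions as $\Phi(z)$.

### B. Uniqueness of the Limit

Let $\mathcal H$ consist of the functions in $H^1(0,1)$ that vanish at each end with $\kappa_i=\infty$. Put
$$
\mathcal E(\zeta,\xi)=\langle\zeta',\xi'\rangle+\sum_{i:\,\kappa_i<\infty}\kappa_i\zeta(i)\xi(i).
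$$

**Lemma 1.** *There is at most one weak solution. It satisfies $\Phi(z)\in L^2(0,T;\mathcal H)$ and*
$$
\langle z(t)-z_0,\zeta\rangle=\int_0^t\Big[-\tfrac12\mathcal E(\Phi(z),\zeta)+\langle g-\ell,\zeta\rangle\Big]d\tau,\qquad\zeta\in\mathcal H.\tag{10}
$$

*Proof:* Let $A$ be the second derivative with the boundary conditions of (8), and let $K=(1-\lambda A)^{-1}$ for $\lambda>0$. By the maximum principle, $K$ has a nonnegative symmetric kernel and $K1\le1$. Define
$$
\begin{aligned}
\mathcal E_\lambda(\zeta,\xi)&=\lambda^{-1}\langle\zeta,\xi-K\xi\rangle\\
&=\frac1{2\lambda}\iint K(s,s')(\zeta(s)-\zeta(s'))(\xi(s)-\xi(s'))+\frac1\lambda\int(1-K1)\zeta\xi .
\end{aligned}
$$
Using the eigenfunctions of $A$ in (9), we get
$$
\langle z,Kz\rangle\Big|_0^t=\int_0^t\big[-\mathcal E_\lambda(z,\Phi(z))+2\langle g-\ell,Kz\rangle\big]d\tau .
$$
Since $\Phi(0)=0$ and $0\le\Phi'\le4/3$, we have $\mathcal E_\lambda(z,\Phi(z))\ge\frac34\mathcal E_\lambda(\Phi(z),\Phi(z))$. As $\lambda\downarrow0$, $\mathcal E_\lambda(\zeta,\zeta)$ increases to $\mathcal E(\zeta,\zeta)$ on $\mathcal H$ and to infinity off $\mathcal H$. Hence
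$$
\|z(t)\|^2+\tfrac34\int_0^t\mathcal E(\Phi(z),\Phi(z))\,d\tau\le\|z_0\|^2+Ct .
$$
This gives the regularity, and (10) follows by density. As $z$ is weakly continuous, it also gives $z(t)\to z_0$ in $L^2$ as $t\to0$.

Now let $(z,\ell)$ and $(y,\tilde\ell)$ be two solutions. Put $H(r)=\min\{r^+/\delta,1\}$ and
$$
\eta_1(z,y)=\int_y^zH(\Phi(r)-\Phi(y))\,dr,\qquad \eta_2(z,y)=\int_y^zH(\Phi(z)-\Phi(r))\,dr .
$$
For almost all $(t,t')$, the function $\xi=H(\Phi(z(t))-\Phi(y(t')))$ lies in $\mathcal H$. Since $\eta_1$ is convex in $z$ and $\eta_2$ is convex in $y$,
$$
\begin{aligned}
\eta_1(z(t),y(t'))-\eta_1(z(t-h),y(t'))&\le\xi\,(z(t)-z(t-h)),\\
\eta_2(z(t),y(t'))-\eta_2(z(t),y(t'-h))&\le-\xi\,(y(t')-y(t'-h)).
\end{aligned}
$$
Integrate in space, apply (10), divide by $h$, and let $h\downarrow0$. In the sense of distributions on $(0,T)^2$,
$$
\partial_t\!\int\eta_1+\partial_{t'}\!\int\eta_2\le-\tfrac12\mathcal E\big(\Phi(z(t))-\Phi(y(t')),\xi\big)+\langle\tilde\ell(t')-\ell(t),\xi\rangle\le0 .
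$$
The last step uses that $H$ is nondecreasing with $H(0)=0$, and that $\xi>0$ forces $y(t')<1$ and hence $\tilde\ell(t')=0$.

Letting $\delta\to0$, we find that $m(t,t')=\int(z(t)-y(t'))^+$ satisfies $(\partial_t+\partial_{t'})m\le0$. So for almost every $r$, the function $m(t,t+r)$ is nonincreasing in $t$ off a null set. By continuity of translation in $L^1$, the same holds for $r=0$. Since $m(t,t)\to0$ as $t\to0$, we get $z\le y$. By symmetry $z=y$, and (9) then determines $\ell$. ∎

### C. Dissipation in the Interior

In this subsection all indices are far from the ends, so that $f_n=-\frac12\Delta Y_n$. Define
$$
\alpha_{n,n\pm2}=x_nu_{n\pm1},\qquad \alpha_{n,n\pm1}=u_nu_{n\mp1},
$$
with all other $\alpha_{nk}$ equal to zero. Put $\Gamma_n=\sum_k\alpha_{nk}(u_k-u_n)^2$.

**Lemma 2.** *We have*
$$
\Delta Y_n=\sum_k\alpha_{nk}(u_k-u_n),\qquad \sum_k\alpha_{nk}=\sum_k\alpha_{kn}=u_{n-1}+u_{n+1},\tag{11}
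$$
$$
\Gamma_n\ge p_n(u_n-u_{n-1})^2+p_{n-1}(u_{n+1}-u_n)^2,\tag{12}
$$
$$
(p_n-p_{n-1})^2\le4(\Gamma_{n-1}+\Gamma_n+\Gamma_{n+1}).\tag{13}
$$

*Proof:* By (3), $\Delta Y_n=J_n-J_{n-1}$ is the sum of
$$
x_nu_{n+1}u_{n+2}-x_{n-1}u_nu_{n+1}=x_nu_{n+1}(u_{n+2}-u_n)+u_nu_{n+1}(u_{n-1}-u_n)
$$
and its mirror image. The row and column sums follow from $x_j+u_j=1$; for example, $\alpha_{n-2,n}+\alpha_{n-1,n}=(x_{n-2}+u_{n-2})u_{n-1}$. Inequality (12) keeps two of the four terms of $\Gamma_n$.

For (13), let $d=u_{n+1}-u_{n-1}$, so that $p_n-p_{n-1}=u_nd$. We have $\Gamma_{n-1}+\Gamma_{n+1}\ge(x_{n-1}+x_{n+1})u_nd^2$, which suffices if $x_{n-1}+x_{n+1}\ge1/2$. Otherwise $u_{n\pm1}\ge1/2$, and (12) gives $\Gamma_n\ge u_nd^2/4$. ∎

Fix a small $r>0$ and a smooth $\chi$ with values in $[0,1]$ and support in $[3r,1-3r]$. Put $\psi=\chi^2$, $\psi_n=\psi(n/N)$, and $I=[2r,1-2r]$. For a state $u$, define
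$$
\Lambda_N=N\sum_n\psi_nu_n\Delta Y_n,\qquad D_N=N\sum_{r\le n/N\le1-r}\Gamma_n .
$$

**Lemma 3.** *For large $N$, every state has $\Lambda_N\le C$. Under (A1), $E\int_0^TD_N\,dt\le C$.*

*Proof:* By (11),
$$
2\sum_n\psi_nu_n\Delta Y_n=\sum_ku_k^2\sum_n\alpha_{nk}(\psi_n-\psi_k)-\sum_n\psi_n\Gamma_n .
$$
A Taylor expansion of $\psi$ gives
$$
2\Lambda_N=\sum_k\psi'_ku_k^2\beta_k+\frac1{2N}\sum_k\psi''_ku_k^2\gamma_k-N\sum_k\psi_k\Gamma_k+O(1/N),\tag{14}
$$
where
$$
\begin{aligned}
\beta_k&=\textstyle\sum_n\alpha_{nk}(n-k)=2(u_{k+1}-u_{k-1})-(p_{k+1}-p_{k-2}),\\
\gamma_k&=\textstyle\sum_n\alpha_{nk}(n-k)^2=4(u_{k+1}+u_{k-1})-3(p_{k+1}+p_{k-2}).
\end{aligned}
$$
By (13) and (11), respectively,
$$
u_k|\beta_k|\le C\sum_{|j-k|\le2}\sqrt{\Gamma_j},\qquad u_k(|\beta_k|+\gamma_k)\le6(p_{k-1}+p_k).\tag{15}
$$
Since $|\psi'|\le C\chi$ and $\chi$ is Lipschitz, the first sum in (14) is at most
$$
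C\sum_j\sqrt{\psi_j\Gamma_j}+C\le\frac N2\sum_j\psi_j\Gamma_j+C.
$$
Hence $2\Lambda_N\le C-\frac N2\sum_j\psi_j\Gamma_j$, which gives the first claim. For the second, use this inequality with another cutoff, equal to one on $[r,1-r]$, and take $B$ in (7) to be multiplication by its square, sampled at the points $n/N$. ∎

The bound on $D_N$ does not exclude frozen stretches, on which $\Gamma$ vanishes. To exclude them we compare the energy of $u$ with that of a smoothed copy. Let $\rho_\varepsilon(s)=e^{-|s|/\varepsilon}/(2\varepsilon)$ and
$$
v=\rho_\varepsilon*(\chi u),\qquad \Lambda_N^\varepsilon=\langle\chi v,N^2\Delta Y\rangle=\langle N^2\Delta(\chi v),Y\rangle .
$$
This kernel is chosen because
$$
v''=\varepsilon^{-2}(v-\chi u),\tag{16}
$$
which gives the contribution of frozen stretches a favorable sign. By (16), $|\Lambda_N^\varepsilon|\le C_\varepsilon$. Let $\hat p$ be the linear interpolant of $(p_n)$.

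**Lemma 4.** *Let $u^N$ be a deterministic sequence of states. Suppose that $u^N\to\bar u$ weakly in $L^2$, that $\hat p^N$ converges uniformly on $I$, and that $D_N\to D<\infty$. Then $R_\varepsilon=\limsup_N(\Lambda_N-\Lambda_N^\varepsilon)$ satisfies*
$$
R_\varepsilon\le C(1+D),\qquad \limsup_{\varepsilon\to0}R_\varepsilon\le0,
$$
*where $C$ depends only on $\chi$.*

*Proof:* Write $w^2$ for the limit of $\hat p^N$, with $w\ge0$. Let $O_\delta$ be the set of interior points of $I$ where $w>\delta$, and let $O=O_0$.

*1) Structure of the limit.* Fix $\delta>0$. On $I$ we have $\Gamma_n\le D_N/N\to0$. By (12), $u_n$ and its neighbors converge to $w$ uniformly on $O_\delta$, and $N(u_{n+1}-u_n)$ is bounded in $L^2(O_\delta)$. So this difference quotient and its bounded shifts converge weakly to $w'$ there. Off $O_\delta$ we have $p_{n-1},p_n\le2\delta^2$ for large $N$. Together with (4), this shows that on $I$,
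$$
Y^N\to\bar Y:=\Psi(w)\ \text{uniformly},\qquad \bar u\ge w,\qquad \bar u=w\ \text{on }O.\tag{17}
$$
Weak lower semicontinuity gives
$$
\liminf_N\int_{O_\delta}\psi N^2\Gamma\ge\int_{O_\delta}\psi\,[8w(1-w)+2w^2]\,w'^2=2\int_{O_\delta}\psi\,\Psi'(w)w'^2,\tag{18}
$$
and likewise without the weight $\psi$. Since $\Psi'(w)\ge w$, we get $\int_Oww'^2\le D/2$.

Thus $G=w^{3/2}$, the uniform limit of $\max\{w,\delta\}^{3/2}$, belongs to $H^1(I)$, with $\int G'^2\le CD$. The functions $\bar Y$, $w\bar Y$, and $w^2\Psi'(w)$ are $C^1$ functions of $G$. They too lie in $H^1(I)$, and their derivatives vanish almost everywhere off $O$.

*2) Upper bound for $\Lambda_N$.* Regard the sums in (14) as integrals of step functions. On $O_\delta$, $\gamma\to2\Psi'(w)$ uniformly, and $N\beta\to(4-6w)w'=(\Psi'(w))'$ weakly.

Off $O_\delta$, the second sum contributes at most $C\delta^2$, by (15), and the third term is nonpositive. In the first sum, the sites with $u_k\le2\delta$ contribute at most $C\delta\sqrt{D_N}$, by (15). At the sites with $u_k>2\delta$ we have $u_{k\pm1}\le\delta$, so (12) gives $p_{k-1}+p_k\le\Gamma_k/\delta^2$. These sites contribute at most $CD_N/(N\delta^2)$.

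Use (18), and let $N\to\infty$ and then $\delta\to0$:
$$
\limsup_N\Lambda_N\le\int_O\Big[\tfrac12w^2\big(\psi'\Psi'(w)\big)'-\psi\Psi'(w)w'^2\Big]=-\int_O(\psi w)'\bar Y'=:\Lambda .
$$
The integration by parts is valid because $\int_O(\psi'w^2\Psi'(w))'=0$ by step 1. Also $|\Lambda|\le C(1+D)$.

*3) Lower bound for $\Lambda_N^\varepsilon$.* Let $\bar v=\rho_\varepsilon*(\chi\bar u)$. By (16), $N^2\Delta(\chi v)\to(\chi\bar v)''$ weakly. By (17),
$$
\lim_N\Lambda_N^\varepsilon=\int\bar Y(\chi\bar v)''=\int\chi\bar Y\bar v''-\int\bar v\,(2\chi'\bar Y'+\chi''\bar Y).\tag{19}
$$
The last integral is bounded by $C(1+D)$. As $\varepsilon\to0$ it tends to $\int\chi w(2\chi'\bar Y'+\chi''\bar Y)$, since $\bar Y$ and $\bar Y'$ vanish off $O$.

Write $\nabla_hF=F(\cdot+h)-F$, and extend $w$ continuously by constants outside $I$. Since $\bar u\ge w$ on $I$ and $\bar u\bar Y=w\bar Y$ there, (16) gives
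$$
\int\chi\bar Y\bar v''\ge\varepsilon^{-2}\int\chi\bar Y\,\big(\rho_\varepsilon*(\chi w)-\chi w\big)=-\int\frac{h^2\rho_\varepsilon(h)}{2\varepsilon^2}S(h)\,dh,
$$
where $S(h)=h^{-2}\int\nabla_h(\chi w)\nabla_h(\chi\bar Y)$. The weight $h^2\rho_\varepsilon(h)/(2\varepsilon^2)$ is a probability density that concentrates at zero. Moreover,
$$
\nabla_h(\chi w)\nabla_h(\chi\bar Y)=\chi\,\chi(\cdot+h)\,\nabla_hw\,\nabla_h\bar Y+\nabla_h\chi\,\nabla_h(\chi w\bar Y),
$$
and $0\le\nabla_hw\,\nabla_h\bar Y\le4(\nabla_hG)^2$ because $0\le\Psi'(w)\le4w$. Hence $|S|\le C(1+D)$. Since $\nabla_hG/h\to G'$ in $L^2$ and almost everywhere, generalized dominated convergence gives
$$
\lim_{h\to0}S(h)=\int_O\psi w'\bar Y'-\int\chi\chi''w\bar Y .
$$
So (19) is at least $-C(1+D)$. As $\varepsilon\to0$, the terms in $\chi''$ cancel, and the lower limit of (19) is at least
$$
-\int_O\psi w'\bar Y'-\int\psi'w\bar Y'=\Lambda .
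$$
Combining this with step 2 proves the lemma. ∎

### D. Convergence to the PDE

Put $Q_\varepsilon(u)=\langle\chi u,\chi u-v\rangle$. The Fourier transform of $\rho_\varepsilon$ takes values in $[0,1]$, so
$$
\|\chi u-v\|^2\le Q_\varepsilon(u).\tag{20}
$$

**Lemma 5.** *Assume (A1)–(A3). Every subsequence has a further subsequence along which*
$$
\lim_{\varepsilon\to0}\limsup_NE\int_0^TQ_\varepsilon(u^N(t))\,dt=0 .
$$

*Proof:* Apply (7) to $N^{-1}\sum\psi_nu_n^2=\|\chi u\|^2+O(1/N)$ and to $\langle\chi u,v\rangle$, and subtract. By (5), and since $v\ge0$, the arrival term satisfies
$$
-2\langle\chi a,\chi u-v\rangle\le-2\langle\chi g,\chi u-v\rangle+o(1)\le2\|\chi g-\rho_\varepsilon*(\chi g)\|+o(1).
$$
Hence, uniformly in $t\le T$,
$$
EQ_\varepsilon(u^N(t))\le Q_\varepsilon(1-z_0)+2T\|\chi g-\rho_\varepsilon*(\chi g)\|+E\int_0^t(\Lambda_N-\Lambda_N^\varepsilon)\,d\tau+o(1).
$$
The first two terms tend to zero with $\varepsilon$. The integral of the third over $t\in[0,T]$ equals $\frac12T^2E(\Lambda_N-\Lambda_N^\varepsilon)$, with the state taken at an independent random time of density $2(T-t)/T^2$.

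At this random time $ED_N\le C$, by Lemma 3. By (13), $\int_I(\hat p')^2\le CD_N$. So the triples $(u^N,\hat p^N,D_N)$ are tight in $\mathcal K\times C(I)\times\mathbb R$, where $\mathcal K$ is the compact metrizable set of $[0,1]$-valued functions with the weak $L^2$ topology. Along a subsequence, Skorokhod's representation makes them converge almost surely, and $ED<\infty$ by Fatou's lemma.

Since $\Lambda_N-\Lambda_N^\varepsilon\le C_\varepsilon$, the reverse Fatou lemma gives $\limsup_NE(\Lambda_N-\Lambda_N^\varepsilon)\le ER_\varepsilon$. By Lemma 4 and a second application of reverse Fatou, $\limsup_{\varepsilon\to0}ER_\varepsilon\le0$. ∎

We can now state the first main result.

**Theorem 1.** *Assume (A1)–(A3). Then (8) has exactly one weak solution, and*
$$
E\int_0^T\|x^N(t)-z(t)\|^2\,dt\to0 .
$$

*Proof:* For $\zeta\in C^2[0,1]$ and $\zeta_n=\zeta(n/N)$, summation by parts in (1) and (3) gives
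$$
\begin{aligned}
2N\sum_n\zeta_nf_n={}&N\sum_{n=2}^{N-1}(1-Y_n)\Delta\zeta_n\\
&+N(\zeta_2-\zeta_1-\theta_0\zeta_1)x_1+N(\zeta_{N-1}-\zeta_N-\theta_1\zeta_N)x_N .
\end{aligned}\tag{21}
$$
This is bounded if $\zeta$ has compact support in $(0,1)$. By (6), the paths $x^N$ are therefore tight in the Skorokhod space of $\mathcal K$-valued paths, with continuous limits. The functions $a$ are bounded. Pass to a subsequence and a Skorokhod representation. Then, almost surely, $x^N(t)\to z(t)$ weakly for every $t$, and $a\to g-\ell$ weakly in space and time, with $0\le\ell\le g$.

For fixed $\varepsilon$ and $t$, the convolution $\rho_\varepsilon*(\chi u^N(t))$ converges strongly. By (20), Lemma 5, and the triangle inequality, $E\int_0^T\|\chi(x^N-z)\|^2dt\to0$. Since $\chi$ is arbitrary and loads are bounded, the same holds without $\chi$. Shifts of $x^N$ by $\pm1/N$ have the same strong limit, so $1-Y^N\to\Phi(z)$. By (5), $\ell(1-z)=0$.

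Now let $\zeta$ obey the boundary conditions. If $\kappa_0<\infty$, the coefficient of $x_1$ in (21) tends to $\zeta'(0)-\kappa_0\zeta(0)=0$. If $\kappa_0=\infty$, replace $\zeta$ by $\zeta+c_N\eta$, where $\eta$ is smooth, equals one near $0$, and vanishes near $1$, and where
$$
c_N=(\zeta_2-\zeta_1)/\theta_0-\zeta_1\to0 .
$$
The coefficient is then exactly zero. The right end is treated in the same way. Passing to the limit in (6) gives (9).

Thus every limit point is almost surely a weak solution. By Lemma 1 it is unique and deterministic, so the whole sequence converges. ∎

By Lemma 1, $z(t,\cdot)$ is continuous on $[0,1]$ for almost every $t$. Its value at a wall is in general not the load of the adjacent node.

**Corollary 1.** *Assume (A1)–(A3) and $\kappa_0<\infty$. For every $t\le T$, in probability,*
$$
\int_0^tx_1^N(\tau)\,d\tau\to\int_0^t\Phi(z(\tau,0))\,d\tau .
$$
*Consequently, if $0<z(\tau,0)<1$ on a set of times of positive measure, then $x^N$ does not converge uniformly to $z$.*

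*Proof:* Take $\zeta$ vanishing near $1$, with $\zeta(0)=0$ and $\zeta'(0)=1$. The coefficient of $x_1$ in (21) tends to one. By (6) and the convergences in the last proof,
$$
\tfrac12\int_0^tx_1^N\,d\tau\to\langle z(t)-z_0,\zeta\rangle-\int_0^t\Big[\tfrac12\langle\Phi(z),\zeta''\rangle+\langle g-\ell,\zeta\rangle\Big]d\tau .
$$
By (10) and an integration by parts, the right side is $\frac12\int_0^t\Phi(z(\tau,0))\,d\tau$. Finally, $\Phi(z)>z$ on $(0,1)$. ∎

### E. Interpretation of the Limit

For a closed network with $z\equiv1/2$, Corollary 1 says that the end nodes are on average $5/8$ full.

Next let $g$ be constant and $\kappa_0=\kappa_1=\kappa>0$. If $g/4+g/\kappa\le1$, then $\Phi(z)=g/\kappa+gs(1-s)$ is a stationary solution of (8) with no loss. Otherwise, let $\sigma\in(0,1/2)$ solve $g\sigma^2+2g\sigma/\kappa=1$. Then
$$
\Phi(z)=1-g\,\big((\sigma-\min\{s,1-s\})^+\big)^2
$$
is a stationary solution. It is jammed on $[\sigma,1-\sigma]$ and delivers messages at rate $2g\sigma$. With sinks, this rate is $2\sqrt g$.

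Strong convergence in (A3) cannot be replaced by weak convergence. In a closed network without arrivals, let node $N$ and all odd nodes be full. Nothing ever moves, although the weak limit of such states can be any profile with values in $[1/2,1]$.

## IV. Exact Solution of the Closed Network

### A. Rest States

Now let $\theta_0=\theta_1=0$ and $g=0$, and fix $N$. The mean-field equation of [1], obtained as $M\to\infty$, is $\dot x=f(x)$. It conserves the *free space* $V=\sum_{n=1}^Nu_n$.

By (3), $x\in[0,1]^N$ is a rest state exactly when $Y_1,\dots,Y_N$ have a common value $Y$. By (4), $Y=0$ exactly when both end nodes are full and every pair of adjacent nodes contains a full node. No transmission can then succeed, and we call the state a *deadlock*. We call a rest state *live* if $Y>0$. A live state has $u_n\ge Y>0$ for all $n$, so $Y=1$ is the empty network.

**Lemma 6.** *If two live rest states have $Y\le Y'$, then $u_n\le u'_n$ for all $n$. Hence $Y$ determines a live rest state, and $V$ is strictly increasing in $Y$.*

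*Proof:* Put $h_n(u)=u_{n-1}+u_{n+1}-u_{n-1}u_{n+1}$. This function is nondecreasing in each vacancy, and $h_n(cu)>c\,h_n(u)$ for $0<c<1$. With $\lambda=Y'/Y\ge1$,
$$
u'_n/u_n=\lambda\,h_n(u)/h_n(u'),\qquad1\le n\le N .
$$
Let $m\le1\le B$ be the smallest and largest of the ratios $u_n'/u_n$ for $0\le n\le N+1$. Suppose $m<1$, so that $m$ is attained at one of the nodes $1,\dots,N$. From $u\ge u'/B$ we get $h_n(u)\ge h_n(u')/B$, and thus $m\ge\lambda/B$. Then $B>1$, so $B$ is also attained at one of these nodes. From $u'\ge mu$ we get $h_n(u')>m\,h_n(u)$, and thus $B<\lambda/m$. This is a contradiction. The last claim follows because $u_1=Y$. ∎

For a live state, $J_n=0$ says that $(1-u_n)/(u_{n-1}u_n^2u_{n+1})$ does not depend on $n$. This is the recurrence associated with Somos-4 sequences [12]. The two walls turn out to impose a torsion condition on its solution.

**Theorem 2.** *Let $L=N+5$. For each $Y\in(0,1)$ there is exactly one rest state. These states are precisely*
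$$
x_n=\frac{P(2)-P(n+2)}{P(2)-P(1)},\qquad1\le n\le N,\tag{22}
$$
*where $P$ is one of the following sums over integers $k\equiv m \pmod L$:*

- *(a) $\displaystyle P(m)=\sum_k\frac{q^k}{(1-q^k)^2}$, with $-1<q<0$;*
- *(b) for even $N$ only, the same sum restricted to even $k$, with $-1<q<0$;*
- *(c) for even $N$ only, $\displaystyle P(m)=\sum_{k\text{ even}}k^{-2}$.*

*Proof:* *1) The rest equations.* For $0<|Q|<1$, the function
$$
\wp(\omega)=\sum_{j\in\mathbb Z}\frac{Q^j\omega}{(1-Q^j\omega)^2}
$$
is meromorphic on the torus $\mathbb C^*/Q^{\mathbb Z}$. It is invariant under $\omega\mapsto1/\omega$, and its only pole is a double pole at $1$. So it takes each value twice, and $\wp(\omega)=\wp(\omega')$ exactly when $\omega'=\omega^{\pm1}$ on the torus.

In case (a), take $Q=q^L$ and $\omega_0=q$. In case (b), $L$ is odd, and we take $Q=q^{2L}$ and $\omega_0=q^{L+1}$. In both cases $\omega_0$ has order exactly $L$, and $P(m)=\wp(\omega_0^m)$. Put
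$$
\xi(\omega)=\frac{\wp(\omega_0^2)-\wp(\omega)}{\wp(\omega_0^2)-\wp(\omega_0)},\qquad F(\omega)=\big(1-\xi(\omega)\big)\big(1-\xi(\omega/\omega_0)\,\xi(\omega\omega_0)\big).
$$
The only possible poles of $F$ are $1$ and $\omega_0^{\pm1}$. At $\omega_0$, both $1-\xi(\omega)$ and $\xi(\omega\omega_0)$ vanish, which cancels the double pole of $\xi(\omega/\omega_0)$. The point $\omega_0^{-1}$ is symmetric. At $1$, the second factor vanishes and is invariant under inversion, so it vanishes to at least second order. Thus $F$ has no poles and is constant.

The sequence $x_n=\xi(\omega_0^{n+2})$ has $x_0=0$. It also has $x_{N+1}=0$, because $\omega_0^{N+3}=\omega_0^{-2}$ on the torus. Hence $Y_n=F(\omega_0^{n+2})$ is the same for all $1\le n\le N$.

*2) The loads lie in $(0,1)$.* For $1\le n\le N$ we have $3\le n+2\le L-3$, so $x_n$ is finite and differs from $0$ and $1$. It is real and continuous in $q\in(-1,0)$. It therefore suffices to examine $q\to0$.

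In case (a), $P(1)\sim q$, $P(2)\sim q^2$, and $P(n+2)=O(|q|^3)$. So $x_n\sim|q|$ and $Y\to1$.

In case (b), $P(m)\sim q^{k(m)}$, where $k(m)$ is the even one of $m$ and $L-m$. Here $k(2)=2$, $k(1)=L-1$, and $4\le k(n+2)\le L-3$. So
$$
u_n\sim q^{k(n+2)-2}\to0^+,\tag{23}
$$
and $Y\to0$.

*3) Every $Y$ occurs.* Put $q=-e^{-t}$ and let $t\to0$. For even $k$ the summand is $1/(4\sinh^2(kt/2))\le(kt)^{-2}$. For odd $k$ it is $-1/(4\cosh^2(kt/2))$, and these terms sum to $O(1/t)$. So in both cases $t^2P(m)$ tends to the sum in (c), which we denote by $P_*(m)$.

If $N$ is odd, then $L$ is even, and
$$
P_*(m)=\frac{(\pi/L)^2}{\sin^2(\pi m/L)}\ \text{ for even }m,\qquad P_*(m)=0\ \text{ for odd }m.\tag{24}
$$
Hence $Y=u_1\to0$, and by continuity family (a) takes every value $Y\in(0,1)$.

If $N$ is even, then $P_*(m)=(\pi/2L)^2/\sin^2(\pi k(m)/2L)$, which decreases strictly in $k(m)$. So (c) gives loads in $(0,1)$. It is a rest state, being a limit of rest states. It joins (a) and (b) into one continuous path along which $Y$ runs from $1$ to $0$.

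By Lemma 6, there are no other rest states with $0<Y<1$. ∎

### B. The Deadlock Threshold

**Theorem 3.** *Let $V_N=0$ for even $N$. For odd $N$, let $K=(N+5)/2$ and*
$$
V_N=\frac{K^2-1}{3}\,\sin^2\frac\pi K-2 .
$$
*The closed network with free space $V\in[0,N]$ has a live rest state if and only if $V>V_N$, and that state is unique. If $V\le V_N$, every rest state is a deadlock. Along odd $N$,*
$$
V_N\to\frac{\pi^2}3-2=1.2898\ldots
$$

*Proof:* By Lemma 6 and the continuous path in the last proof, the free spaces of live rest states fill an interval $(V_N,N]$, each value occurring once. The left endpoint is the limit of $V$ as $Y\to0$. For even $N$ this limit is zero, by (23).

For odd $N$, (22) and (24) show that $u_n\to0$ for odd $n$, and that
$$
u_{2j-2}\to\frac{\sin^2(\pi/K)}{\sin^2(\pi j/K)},\qquad2\le j\le K-2 .
$$
The formula follows from the classical identity $\sum_{j=1}^{K-1}\sin^{-2}(\pi j/K)=(K^2-1)/3$. ∎

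For example, $V_3=1/2$, as in Section II, and $V_5=3-\sqrt5$. So a long network with exactly one buffer of free space has a live rest state if the number of nodes is even, and has none if it is odd.

### C. The Boundary Layer

**Corollary 2.** *Consider live rest states whose mean load tends to $z\in(0,1)$ as $N\to\infty$. Let $q\in(-1,0)$ solve $z=-q/(1+q+q^2)$. Then for every fixed $n$,*
$$
x_n\to z\left[1-q^n\left(\frac{1-q^2}{1-q^{n+2}}\right)^2\right].\tag{25}
$$

*Proof:* First fix $q$ in family (a) and let $N\to\infty$. Then $P(m)\to q^m/(1-q^m)^2$ for fixed $m$, and $|P(m)|\le C|q|^{\min\{m,L-m\}}$ for $0<m<L$. By (22), the mean load tends to $-q/(1+q+q^2)$, and (25) holds. This function of $q$ is a decreasing bijection of $(-1,0)$ onto $(0,1)$. By Lemma 6, for each small $\eta>0$ the given states eventually lie between those with parameters $q\pm\eta$. Let $\eta\to0$. ∎

The loads therefore alternate above and below $z$. For $n=1$, (25) equals $\Phi(z)$, in agreement with Corollary 1. As $z\to1$, the even nodes keep the vacancies $1/4,1/9,1/16,\dots$, and the two walls together account for the constant $\pi^2/3-2$.

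Finally, we show that the states of Theorem 2 are reached at light load. The argument is the standard one for cooperative systems with a conserved quantity [13].

**Proposition 1.** *If $0\le x_n(0)<1/3$ for all $n$, then the solution of $\dot x=f(x)$ converges to the live rest state with the same free space.*

*Proof:* A live rest state has $x_n\le1-Y$, and then (2) gives $x_n\ge(1-Y)/(2-Y)$. So for some $Y>1/2$, the rest state $\bar x$ satisfies $x_n(0)\le\bar x_n<1/2$ for all $n$. The off-diagonal derivatives of $f$ vanish except for
$$
\frac{\partial f_n}{\partial x_{n\pm2}}=\frac{x_nu_{n\pm1}}2,\qquad\frac{\partial f_n}{\partial x_{n\pm1}}=\frac{x_nu_{n\pm2}+u_n(1-2x_{n\mp1})}2 .
$$
On the box $[0,\bar x]$, the first is nonnegative and the second is bounded below by a positive constant. Since $0$ and $\bar x$ are rest states, the box is invariant. By Theorem 3 and Lemma 6, it contains a live rest state $x^*$ with the same free space as $x(0)$.

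The difference $e=x-x^*$ solves $\dot e=B(t)e$, where $B(t)$ is an average of Jacobians over a segment in the box. Its columns sum to zero, and its off-diagonal entries obey the bounds above. The propagator over any unit time interval is therefore column stochastic, with entries bounded below by a fixed positive constant. It contracts vectors of sum zero in $\ell^1$ by a fixed factor, so $e\to0$. ∎

## V. Conclusion and Future Work

For the symmetric line network with $M/N^2\to\infty$ and strongly convergent initial loads, the continuum model survives both blocked ends and overload. It becomes an obstacle problem whose boundary condition is linear in $\Phi(z)$. The PDE does not see the layer next to a wall. At rest, that layer can be solved exactly, and it produces a deadlock threshold that depends on the parity of the number of nodes.

Several questions remain open. We have not proved that the live rest states are stable at heavy load, or that every solution approaches a deadlock when $V\le V_N$; Theorem 3 concerns rest states only. For the Markov chain on the time scale of the PDE, we have identified the layer only at the first node and in time average. Convection, smaller buffers, and a rate of convergence in Theorem 1 also remain to be treated.

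## References

[1] Y. Zhang, E. K. P. Chong, J. Hannig, and D. Estep, "Continuum limits of Markov chains with application to network modeling," arXiv:1106.4288, 2011.

[2] E. K. P. Chong, D. Estep, and J. Hannig, "Continuum modeling of large networks," *Int. J. Numer. Model.*, vol. 21, pp. 169–186, 2008.

[3] Y. Zhang, E. K. P. Chong, J. Hannig, and D. Estep, "Approximating extremely large networks via continuum limits," *IEEE Access*, vol. 1, 2013.

[4] Y. Zhang, E. K. P. Chong, J. Hannig, and D. Estep, "Continuum modeling and control of large nonuniform wireless networks via nonlinear partial differential equations," *Abstr. Appl. Anal.*, Art. 262581, 2013.

[5] O. Blondel, C. Erignoux, M. Sasada, and M. Simon, "Hydrodynamic limit for a facilitated exclusion process," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 56, 2020.

[6] O. Blondel, C. Erignoux, and M. Simon, "Stefan problem for a nonergodic facilitated exclusion process," *Probab. Math. Phys.*, vol. 2, 2021.

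[7] H. Da Cunha, C. Erignoux, and M. Simon, "Hydrodynamic limit for an open facilitated exclusion process with slow and fast boundaries," arXiv:2401.16535, 2024.

[8] H. Da Cunha and L. Xu, "Coupling hydrodynamics of several facilitated exclusion processes with closed boundaries," arXiv:2502.00738, 2025.

[9] R. Baldasso, O. Menezes, A. Neumann, and R. R. Souza, "Exclusion process with slow boundary," *J. Stat. Phys.*, vol. 167, 2017.

[10] F. Otto, "$L^1$-contraction and uniqueness for quasilinear elliptic-parabolic equations," *J. Differential Equations*, vol. 131, pp. 20–38, 1996.

[11] M. Ward, "Memoir on elliptic divisibility sequences," *Amer. J. Math.*, vol. 70, pp. 31–74, 1948.

[12] A. N. W. Hone, "Elliptic curves and quadratic recurrence sequences," *Bull. London Math. Soc.*, vol. 37, pp. 161–171, 2005.

[13] J. Mierczyński, "Strictly cooperative systems with a first integral," *SIAM J. Math. Anal.*, vol. 18, pp. 642–646, 1987.
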